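# Quadratic Cost Bounds in Data-Driven Min-Max MPC: Sharp-Order Conservatism for Linear Feedback and Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven min-max model predictive control (MPC) uses a quadratic cost bound to certify one controller for all systems that explain noisy data. We determine how much tolerance to uncertainty this restriction can lose when the controller is linear and time-invariant and the uncertainty set is a matrix ellipsoid. Suppose that a controller with $\nu$ states stabilizes an ellipsoid of discrete-time systems with $n$ states, with a common Lyapunov function of any shape. Then a static gain with a quadratic Lyapunov function exists once the radius is divided by $O(n+\nu)$, and this order is sharp for $n\ge2$. The main step shows that the worst-case conservatism of the circle criterion for time-varying gains is $\Theta(n)$, in discrete and in continuous time. For instantaneous noise bounds and full-rank data, we deduce that the semidefinite program (SDP) of Xie, Berberich and Allgöwer is feasible near the origin whenever some static gain has a common Lyapunov function at $O(n\sqrt{n+m})$ times the noise bound, where $m$ is the number of inputs. A factor of order $n$ is necessary. The constants in the upper bounds are explicit but large.

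## 1 Introduction

Noisy data determine a linear system only up to a set of consistent models. Under an energy bound on the noise, this set is a matrix ellipsoid, and linear matrix inequalities (LMIs) decide exactly whether it can be stabilized with a common quadratic Lyapunov function [2, 3, 4]. Under an instantaneous bound, it is an intersection of such sets. One multiplier per sample then gives sufficient conditions [5, 6]; see [7] for a recent discussion.

Min-max MPC adds a cost and constraints to these designs. Following [8], Xie, Berberich and Allgöwer [1] minimize a quadratic bound on the worst-case cost over linear state-feedback gains. The same structure underlies their scheme for time-varying systems [9]. In [1, Remark 5], they identify the quadratic bound and the feedback structure as sources of conservatism, and ask what more general choices could achieve. If the SDP is infeasible, one would like to know whether the data are too poor or the certificate is too narrow.

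Behind this lies a classical question. For an ellipsoid, a common quadratic Lyapunov function exists exactly when a small-gain condition holds [10]. For scalar uncertainty, this condition is the circle criterion. A common Lyapunov function of arbitrary shape exists exactly when the loop is stable under arbitrarily time-varying uncertainty [11]. Megretski [12] asked how far apart the two properties can be.

In this work, we determine the worst-case gap as a function of the system order, up to a universal constant.

- If a loop of order $n$ is asymptotically stable for all time-varying gains in $[-1,1]$, then its $H_\infty$ norm is at most $1200n$ in discrete time and $153n$ in continuous time (Theorems 1 and 2). Linear growth occurs in both cases.
- For a matrix ellipsoid, linear controllers of order $\nu$ with arbitrary common Lyapunov functions tolerate at most $2400(n+\nu)$ times the radius of the quadratic design (Theorem 3). They can tolerate $\max\{n,\nu+2\}$ times that radius whenever $n\ge2$ and this maximum is at least three (Theorem 5).
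- For the SDP of [1] with full-rank data, the loss in noise tolerance relative to static gains with arbitrary common Lyapunov functions is $O(n\sqrt{n+m})$ (Theorem 4). It can be of order $n$.

The closest earlier work is by Rump [13]. He solved the problem on real circulant matrices in which Megretski had cast the question, and found a gap that is linear in the size of the circulant. We therefore do not claim that unboundedness of the gap is new. However, that size is the period of a test signal, which the system order does not bound. To our knowledge, no upper bound in terms of the order alone was known.

Other tightness results concern different quantities. The factor $\sqrt n$ for ellipsoidal norms [14, 15] bounds a growth rate rather than an uncertainty radius. The matrix cube theorem [16] compares an LMI with exact quadratic stability. Necessity of the small-gain condition [17] allows perturbations with memory.

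Our benchmark is a linear controller with a common Lyapunov function. Nonlinear feedback can be strictly better than static linear feedback [18]. Controllers that exploit the constancy of the true system can stabilize any compact set of stabilizable systems [19]. Our upper bounds do not cover these two classes.

Section 2 introduces the data and the certificates. Section 3 bounds the conservatism of the circle criterion, and Section 4 applies the bound to data-driven design. Section 5 gives examples that attain linear growth, and Section 6 concludes.

*Notation:* We write $|x|$ for the Euclidean norm, $\|x\|_P=\sqrt{x^\top Px}$, and $e_j$ for the unit vectors. For a matrix, $\|\cdot\|$ is the spectral norm. For a stable transfer matrix, $\|\cdot\|_\infty$ is the $H_\infty$ norm. A Cauchy variable $\psi$ with scale $\sigma$ has density $\sigma/(\pi(\sigma^2+\psi^2))$. It satisfies $\mathbb E e^{it\psi}=e^{-\sigma|t|}$ and $\mathbb P(|\psi|>L)\le 2\sigma/(\pi L)$.

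## 2 Preliminaries

Section 2.1 states the problem. Section 2.2 describes the uncertainty sets and the SDP of [1].

### 2.1 Problem Setup

Consider the system
$$x_{t+1}=A_sx_t+B_su_t+w_t \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown $\Theta_s=[A_s\;\,B_s]$. The stage cost is $l(u,x)=\|u\|_R^2+\|x\|_Q^2$ with $Q,R\succ0$. We are given $T_f$ samples $x_i^+=\Theta_s\xi_i+w_i$, where $\xi_i$ stacks a state and an input. The samples may come from several experiments.

**Assumption 1.** All noise vectors satisfy $\|w\|_G\le1$ for a known $G\succ0$, and $\Xi=[\xi_1\;\cdots\;\xi_{T_f}]$ has full row rank.

A *linear controller of order $\nu$* has the form
$$\chi_{t+1}=A_c\chi_t+B_cx_t,\qquad u_t=C_c\chi_t+Fx_t,\qquad \chi_t\in\mathbb R^\nu .$$
For $\nu=0$, it is a static gain.

**Definition 1.** A linear controller *robustly stabilizes* a set $\mathcal S$ if $(x_t,\chi_t)\to0$ along every closed-loop solution of $x_{t+1}=A_tx_t+B_tu_t$ with arbitrary $[A_t\;\,B_t]\in\mathcal S$. The set is *quadratically stabilizable* if some $F$ and $P\succ0$ satisfy $(A+BF)^\top P(A+BF)\prec P$ on $\mathcal S$.

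Suppose that a function $V\ge0$ of any shape bounds the cost in the sense that
$$V((A+BF)x)-V(x)\le-l(Fx,x)\qquad\text{for all }x\text{ and all }[A\;\,B]\in\mathcal S .$$
Summing along a solution shows that $F$ robustly stabilizes $\mathcal S$. Definition 1 therefore covers every such cost bound.

### 2.2 Data-driven Parameterization

The systems consistent with the data at $\kappa$ times the noise bound form the set
$$\mathcal C(\kappa)=\{\Theta:\ \|x_i^+-\Theta\xi_i\|_G\le\kappa\ \text{ for all } i\}.$$
The set used in [1] is $\mathcal C(1)$. A *matrix ellipsoid* with center $\hat\Theta$, weights $W,\Sigma\succ0$ and radius $r>0$ is
$$\mathcal E(r)=\{\hat\Theta+\Delta:\ \Delta\Sigma\Delta^\top\preceq r^2W\}=\{\hat\Theta+rW^{1/2}D\Sigma^{-1/2}:\ \|D\|\le1\}. \tag{2}$$
For multipliers $\tau_i\ge0$, let
$$\Pi(\tau)=\sum_i\tau_i\left(\begin{bmatrix}G^{-1}&0\\0&0\end{bmatrix}-\begin{bmatrix}x_i^+\\-\xi_i\end{bmatrix}\begin{bmatrix}x_i^+\\-\xi_i\end{bmatrix}^\top\right).$$

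Given $c>0$ and constraints $\|u\|_{S_u}\le1$, $\|x\|_{S_x}\le1$, the scheme of [1] minimizes $\gamma>0$ over $P\succ0$, $F$ and $\tau\ge0$ subject to
$$Y:=P-Q-F^\top RF\succ0,\qquad 
\begin{bmatrix}c^{-1}I-P^{-1}&0\\0&\begin{bmatrix}I\\F\end{bmatrix}Y^{-1}\begin{bmatrix}I\\F\end{bmatrix}^\top\end{bmatrix}+\Pi(\tau)\prec0, \tag{3a}$$
$$\|x_t\|_P^2\le\gamma,\qquad \gamma F^\top S_uF\preceq P,\qquad \gamma S_x\preceq P. \tag{3b}$$
The SDP in [1] is obtained from (3) by substituting $H=\gamma P^{-1}$ and $L=FH$, rescaling $\tau$, and taking Schur complements. Condition (3a) implies that $\mathcal C(1)$ is quadratically stabilizable.

We use three standard results.

- **Bounded real lemma** [20]. Let $M$ be Schur and $\|C(zI-M)^{-1}E\|_\infty<\beta$. Then some $P\succ0$ satisfies $\|Mx+Ev\|_P^2-\|x\|_P^2+|Cx|^2<\beta^2|v|^2$ for all $(x,v)\ne0$.
- **Strict matrix S-lemma** [3, Theorem 4.10]. Let $\mathsf M,\mathsf N$ be symmetric, with lower right block $\mathsf N_{22}\prec0$. Suppose that the set of $\Theta$ with $[I\;\,\Theta]\mathsf N[I\;\,\Theta]^\top\succeq0$ is nonempty, and that $[I\;\,\Theta]\mathsf M[I\;\,\Theta]^\top\succ0$ on this set. Then $\mathsf M-\alpha\mathsf N\succ0$ for some $\alpha\ge0$.
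- **Kiefer–Wolfowitz theorem** [21]. If $\Xi$ has full row rank, there are $\tau_i\ge0$ with sum one such that $\Sigma=\sum_i\tau_i\xi_i\xi_i^\top\succ0$ and $\xi_i^\top\Sigma^{-1}\xi_i\le n+m$ for all $i$.

## 3 Conservatism of the Circle Criterion

In this section, we study the scalar loop
$$x_{t+1}=(M+\delta_t\,bh^\top)x_t,\qquad \delta_t\in[-1,1], \tag{4}$$
with $M\in\mathbb R^{n\times n}$ and $b,h\in\mathbb R^n$. We call it *absolutely stable* if every solution tends to zero. Let $g(z)=h^\top(zI-M)^{-1}b$. For Schur $M$, the circle criterion certifies absolute stability if $\|g\|_\infty<1$.

We prove a converse from two necessary conditions. The first says that a large gain at one frequency forces large gains at many odd harmonics. The second says that the gain must be small on a substantial set of frequencies between these harmonics. A rational function of low degree cannot alternate so often.

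### 3.1 Two Necessary Conditions

**Lemma 1.** *If (4) is absolutely stable, then for every $\omega\in\mathbb R$ and every odd integer $k$,*
$$|g(e^{i\omega})|\le|k|\,\bigl(1+2|g(e^{ik\omega})|\bigr). \tag{5}$$

**Proof.** Since $g$ has real coefficients and $k=1$ is trivial, let $k\ge3$. Write $g_1=g(e^{i\omega})$, $g_k=g(e^{ik\omega})$ and $\tilde g=g_1-\operatorname{Re}g_k$. Choose $a=\alpha+i\beta$ with $|a|=1$ and $\tilde ga=-i|\tilde g|$. Define
$$v(\theta)=\operatorname{Re}\bigl(ae^{i\theta}-\alpha e^{ik\theta}\bigr),\qquad 
y(\theta)=\operatorname{Re}\bigl(g_1ae^{i\theta}-g_k\alpha e^{ik\theta}\bigr).$$
Expanding gives
$$v=\alpha(\cos\theta-\cos k\theta)-\beta\sin\theta,\qquad 
y=|\tilde g|\sin\theta+(\operatorname{Re}g_k)\,v+\alpha(\operatorname{Im}g_k)\sin k\theta .$$
For positive integers $j$, we have $|\sin j\theta|\le j|\sin\theta|$. Since $(k-1)/2$ is an integer,
$$|\cos\theta-\cos k\theta|=2\left|\sin\tfrac{(k+1)\theta}2\,\sin\tfrac{(k-1)\theta}2\right|\le(k-1)|\sin\theta| .$$
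Hence $|v(\theta)|\le k|\sin\theta|$.

Suppose that (5) fails. Using $\sqrt2(k+1)\le2k$, we obtain
$$|y(\theta)|\ge\bigl(|g_1|-(k+1)|\operatorname{Re}g_k|-k|\operatorname{Im}g_k|\bigr)|\sin\theta|\ge k|\sin\theta|\ge|v(\theta)| . \tag{6}$$
Let $\theta_t=\pi/2+\omega t$ and
$$x_t=\operatorname{Re}\bigl(ae^{i\theta_t}(e^{i\omega}I-M)^{-1}b-\alpha e^{ik\theta_t}(e^{ik\omega}I-M)^{-1}b\bigr).$$
Then $x_{t+1}=Mx_t+bv(\theta_t)$ and $h^\top x_t=y(\theta_t)$. By (6), this is a solution of (4). The angle $\theta_t$ returns to every neighborhood of $\pi/2$ modulo $2\pi$ infinitely often, and $|y(\pi/2)|\ge k$. Thus $x_t$ does not tend to zero, which is a contradiction. ∎

The second condition concerns the low-gain set
$$\mathcal N=\{z\in\mathbb C:\ |z|=1,\ |g(z)|\le6\}.$$

**Lemma 2.** *Let (4) be absolutely stable. Fix an integer $q\ge1$, a sign $s=\pm1$ and $\sigma>0$. Let $\zeta=\zeta_0e^{i\psi/q}$, where $\zeta_0$ is uniform on the $q$-th roots of $s$ and $\psi$ is an independent Cauchy variable with scale $\sigma$. Then $\mathbb P(\zeta\in\mathcal N)\ge0.236$.*

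**Proof.** Fix $\delta\in[-1,1]$, and put $M_\delta=M+\delta bh^\top$ and $\lambda=se^\sigma$. Periodic gain sequences are admissible in (4). Therefore
$$M_\delta^{q-1}M_{\delta'}=M_\delta^q+(\delta'-\delta)M_\delta^{q-1}bh^\top$$
is Schur for all $\delta'\in[-1,1]$. By the matrix determinant lemma, $1-(\delta'-\delta)\mu\ne0$, where
$$\mu=h^\top(\lambda I-M_\delta^q)^{-1}M_\delta^{q-1}b\in\mathbb R .$$
The function $1-(\delta'-\delta)\mu$ equals one at $\delta'=\delta$, so it is positive on $[-1,1]$. Taking $\delta'=-\operatorname{sgn}\delta$ gives
$$1+\delta\mu\ge\frac1{1+|\delta|}. \tag{7}$$

Since $M$ and $M_\delta$ are Schur, $1-\delta g$ has no zero on the unit circle, and there
$$\frac1{1-\delta g(z)}=1+\delta\sum_{j\ge1}h^\top M_\delta^{j-1}b\,z^{-j}$$
with absolute convergence. We have $\mathbb E\zeta^{-j}=0$ unless $q$ divides $j$, and $\mathbb E\zeta^{-\ell q}=\lambda^{-\ell}$ for $\ell\ge0$. Consequently,
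$$\mathbb E\,\frac1{1-\delta g(\zeta)}=1+\delta\mu. \tag{8}$$

We now average over $\delta$ with the semicircle density. For $y\in\mathbb C$ outside $(-\infty,-1]\cup[1,\infty)$,
$$\phi(y):=\frac2\pi\int_{-1}^1\frac{\sqrt{1-\delta^2}}{1-\delta y}\,d\delta=\frac2{1+\sqrt{1-y^2}},$$
where the root $\varrho=\sqrt{1-y^2}$ has positive real part. Since $|1+\varrho|\ge1$ and $|1+\varrho|^2\ge|1-\varrho^2|=|y|^2$,
$$|\phi(y)|\le2\min\{1,1/|y|\}. \tag{9}$$
Equations (7) and (8) give
$$\mathbb E\,\phi(g(\zeta))\ge\frac2\pi\int_{-1}^1\frac{\sqrt{1-\delta^2}}{1+|\delta|}\,d\delta=2-\frac4\pi .$$
By (9), the left side is at most $\frac13+\frac53\mathbb P(\zeta\in\mathcal N)$. Hence $\mathbb P(\zeta\in\mathcal N)\ge1-\frac{12}{5\pi}>0.236$. ∎

### 3.2 A Bound Linear in the System Order

**Theorem 1.** *Suppose that (4) is absolutely stable, and let $n_g$ be the number of connected components of $\mathcal N$. Then $1\le n_g\le n$ and*
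$$\|g\|_\infty\le1200\,n_g\le1200\,n .$$

**Proof.** Part I counts the components. Part II adapts the random point of Lemma 2 to a given frequency. Part III finds an odd harmonic of that frequency in $\mathcal N$.

**Part I:** The set $\mathcal N$ is nonempty by Lemma 2. If it is the whole circle, the claim is trivial. Otherwise, write $g=g_{\rm num}/g_{\rm den}$ with $g_{\rm den}(z)=\det(zI-M)$. Then $\mathcal N$ is the set where $36|g_{\rm den}|^2-|g_{\rm num}|^2\ge0$. This is a nonzero trigonometric polynomial of degree at most $n$, so it has at most $2n$ zeros counted with multiplicity. Each component is either an arc with two zeros as endpoints or a single multiple zero. Hence $n_g\le n$.

**Part II:** By continuity, it suffices to bound $|g(e^{i\omega})|$ for irrational $\omega/\pi$. Dirichlet's approximation theorem gives coprime integers $j,q$ with $1\le q\le20n_g$ such that
$$d:=q\omega-\pi j\quad\text{satisfies}\quad0<|d|\le\frac{\pi}{20n_g}.$$
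Take $\zeta$ from Lemma 2 with this $q$, with $s=(-1)^j$, and with $\sigma=7n_g|d|$.

The nonzero Fourier coefficients of the law of $\zeta$ have moduli $e^{-\sigma|\ell|}$, $\ell\in\mathbb Z$. Its density with respect to arc length is therefore at most
$$\frac{\coth(\sigma/2)}{2\pi}\le\frac{1+2/\sigma}{2\pi}.$$
Every arc of length $2|d|$ thus has probability at most
$$\frac{|d|}\pi+\frac{2|d|}{\pi\sigma}\le\frac1{n_g}\left(\frac1{20}+\frac2{7\pi}\right). \tag{10}$$

**Part III:** Suppose that $e^{ik\omega}\notin\mathcal N$ for all odd $k$ with $|k|\le90n_g$. Consider an outcome with $\zeta\in\mathcal N$ and $|\psi|\le50n_g|d|$.

Since $j$ and $q$ are coprime, $e^{ik\pi j/q}$ runs through all $q$-th roots of $s$ as $k$ runs through the odd residues modulo $2q$. Hence there is an odd $k$ with
$$e^{ik\pi j/q}=\zeta_0,\qquad k\le\psi/d<k+2q .$$
Both $|k|$ and $|k+2q|$ are at most $50n_g+2q\le90n_g$. Moreover,
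$$\zeta=e^{ik\omega}e^{i(\psi-kd)/q},\qquad e^{i(k+2q)\omega}=e^{ik\omega}e^{2id}.$$
Thus $\zeta$ lies on an arc of length $2|d|$ whose endpoints are outside $\mathcal N$. The component of $\mathcal N$ containing $\zeta$ lies inside this arc.

There are at most $n_g$ such components. Using (10) and the Cauchy tail bound for the remaining outcomes, we obtain
$$\mathbb P(\zeta\in\mathcal N)\le\frac1{20}+\frac2{7\pi}+\frac{14}{50\pi}<0.231 .$$
This contradicts Lemma 2. Hence $|g(e^{ik\omega})|\le6$ for some odd $k$ with $|k|\le90n_g$. Lemma 1 gives $|g(e^{i\omega})|\le13\cdot90\,n_g\le1200\,n_g$. ∎

**Remark 1.** The order enters only through $n_g$. For an absolutely stable loop of any order, a large $H_\infty$ norm requires proportionally many separate peaks in the magnitude plot.

**Remark 2.** Inequality (7) is a determinant positivity condition of the kind that underlies Rump's theory [13]. Comparing two harmonics also yields limitations on Zames–Falb multipliers [22]. Counting level crossings of a rational function is familiar from the Kreiss matrix theorem [23].

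### 3.3 Continuous-time Systems

**Theorem 2.** *Suppose that every solution of $\dot x=(M+\delta(t)bh^\top)x$ tends to zero for all measurable $\delta$ with values in $[-1,1]$. Then $g(s)=h^\top(sI-M)^{-1}b$ satisfies $\|g\|_\infty\le153\,n$.*

**Proof.** Fix $\omega>0$. The proof of Lemma 1 applies with continuous time $t$ and gives $|g(i\omega)|\le|k|(1+2|g(ik\omega)|)$ for odd $k$.

Constant gains show that $1-\delta g$ has no zero in the closed right half-plane for $|\delta|\le1$. Hence $\phi\circ g$ is bounded and analytic there. For $\sigma=4n\omega$, the real number $g(\sigma)$ lies in $(-1,1)$. The Poisson formula gives
$$1\le\phi(g(\sigma))=\mathbb E\,\phi(g(i\psi)),$$
where $\psi$ is Cauchy with scale $\sigma$. By (9), the set $\mathcal N'=\{\psi\in\mathbb R:|g(i\psi)|\le4\}$ has probability at least $1/3$. Counting zeros as before shows that it has at most $n$ bounded components.

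Suppose that $k\omega\notin\mathcal N'$ for all odd $k$ with $|k|\le16n+1$. Every component that meets $[-16n\omega,16n\omega]$ then has length at most $2\omega$. Therefore
$$\mathbb P(\psi\in\mathcal N')\le n\frac{2\omega}{\pi\sigma}+\frac{2\sigma}{16\pi n\omega}=\frac1\pi<\frac13,$$
which is a contradiction. Thus $|g(i\omega)|\le9(16n+1)\le153n$. ∎

## 4 Converse Results for Data-driven Min-Max MPC

We return to discrete time. Section 4.1 treats a single ellipsoid, and Section 4.2 treats problem (3).

### 4.1 Ellipsoidal Uncertainty

Fix an ellipsoid (2) and a linear controller of order $\nu$. Let $\bar x=(x,\chi)$, let $K$ be the matrix with $K\bar x=(x,u)$, and let $M$ be the closed-loop matrix at the center $\hat\Theta$. The closed-loop matrices over $\mathcal E(r)$ are $M+rEDC$ with $\|D\|\le1$, where
$$E=\begin{bmatrix}W^{1/2}\\0\end{bmatrix},\qquad C=\Sigma^{-1/2}K .$$
Put $\mathcal T(z)=C(zI-M)^{-1}E$.

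**Theorem 3.** *Suppose that a linear controller of order $\nu$ robustly stabilizes $\mathcal E(r)$. Then*

*i) $\|\mathcal T\|_\infty\le2400(n+\nu)/r$;*

*ii) $\mathcal E(r')$ is quadratically stabilizable by a static gain for every $0<r'<r/(2400(n+\nu))$.*

**Proof.** i) For real unit vectors $a,b$, the choice $D=\delta_tab^\top$ gives an absolutely stable loop of order $n+\nu$. By Theorem 1, $\|b^\top\mathcal Ta\|_\infty\le1200(n+\nu)/r$. Every complex unit vector $a$ satisfies $|\operatorname{Re}a|+|\operatorname{Im}a|\le\sqrt2$. Splitting the left and right singular vectors of $\mathcal T(e^{i\omega})$ into real and imaginary parts proves i).

ii) We have $\|r'\mathcal T\|_\infty<1$. Apply the bounded real lemma with output matrix $r'C$, and set $v=r'DC\bar x$. This gives $\bar P\succ0$ with $M_\Theta^\top\bar PM_\Theta\prec\bar P$ for the closed-loop matrix $M_\Theta$ of each $\Theta\in\mathcal E(r')$. Equivalently, $M_\Theta XM_\Theta^\top\prec X$ for $X=\bar P^{-1}$.

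The first block row of $M_\Theta$ is $\Theta K$. Hence $\Theta KXK^\top\Theta^\top\prec X_{11}$, where $X_{11}$ is the leading $n\times n$ block of $X$. By a Schur complement,
$$KXK^\top=:\begin{bmatrix}X_{11}&L^\top\\L&U\end{bmatrix}\succeq\begin{bmatrix}I\\F'\end{bmatrix}X_{11}\begin{bmatrix}I\\F'\end{bmatrix}^\top,\qquad F'=LX_{11}^{-1}.$$
Thus $(A+BF')X_{11}(A+BF')^\top\prec X_{11}$ on $\mathcal E(r')$. The gain $F'$ and $P=X_{11}^{-1}$ prove ii). ∎

### 4.2 Instantaneous Noise Bounds

For a gain $F$ that stabilizes the true system, let
$$J(F)=\sup_{\|w_t\|_G\le1}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}l(Fx_t,x_t)$$
be its worst-case average cost on (1).

**Theorem 4.** *Suppose that Assumption 1 holds and that a static gain $F$ robustly stabilizes $\mathcal C(\kappa)$ for $\kappa=10^4\,n\sqrt{n+m}$. Let $J'>J(F)$ and $c=8J'\lambda_{\max}(G)$. Then there are $P\succ0$ and $\tau\ge0$ such that*

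*i) for all $[A\;\,B]\in\mathcal C(1)$ and all $(x,w)\ne0$,*
$$\|(A+BF)x+w\|_P^2-\|x\|_P^2+l(Fx,x)<8J'\|w\|_G^2, \tag{11}$$
*so $P$ certifies an average cost of at most $8J'$ for every consistent system;*

*ii) $(P,F,\tau)$ satisfies (3a), and problem (3) is feasible for all $x_t$ in a neighborhood of the origin.*

**Proof.** Part I bounds two transfer matrices, Part II constructs $P$, and Part III constructs the multipliers.

**Part I:** Let $\bar\tau$ and $\Sigma$ be given by the Kiefer–Wolfowitz theorem. Consider (2) with center $\Theta_s$, this $\Sigma$, $W=G^{-1}$, and
$$r=\frac{\kappa-1}{\sqrt{n+m}}\ge9600n .$$
Each of its perturbations satisfies $\|\Delta\xi_i\|_G\le r\|\xi_i\|_{\Sigma^{-1}}\le\kappa-1$. Hence $\mathcal E(r)\subseteq\mathcal C(\kappa)$, and Theorem 3 gives $\|\mathcal T\|_\infty\le1/4$.

Here $M=A_s+B_sF$. Define
$$\mathcal T_l(z)=(Q+F^\top RF)^{1/2}(zI-M)^{-1}G^{-1/2}.$$
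For a complex unit vector $a$ and $0<\omega<\pi$, the noise $w_t=G^{-1/2}\operatorname{Re}(ae^{i\omega t})$ is admissible. Its average cost is $\frac12|\mathcal T_l(e^{i\omega})a|^2$. Therefore $\|\mathcal T_l\|_\infty^2\le2J(F)$.

**Part II:** Stacking $\mathcal T_l$ and $\sqrt{32J'}\,\mathcal T$ gives a transfer matrix with squared norm below $4J'$. By the bounded real lemma, some $P\succ0$ satisfies
$$\|Mx+e\|_P^2-\|x\|_P^2+l(Fx,x)+32J'\|Kx\|_{\Sigma^{-1}}^2<4J'\|e\|_G^2 \tag{12}$$
for all $(x,e)\ne0$.

Let $\mathcal Z$ be the set of $\Theta$ with $[I\;\,\Theta]\Pi(\bar\tau)[I\;\,\Theta]^\top\succeq0$. Equivalently, the matrix with columns $\sqrt{\bar\tau_i}\,G^{1/2}(x_i^+-\Theta\xi_i)$ has norm at most one. We have $\Theta_s\in\mathcal C(1)\subseteq\mathcal Z$. For $\Theta=\Theta_s+\Delta\in\mathcal Z$, the triangle inequality gives $\|G^{1/2}\Delta\Sigma^{1/2}\|\le2$. Thus $e=w+\Delta Kx$ satisfies
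$$\|e\|_G^2\le2\|w\|_G^2+8\|Kx\|_{\Sigma^{-1}}^2 .$$
Substituting into (12) proves (11) on all of $\mathcal Z$. Summing (11) along a trajectory gives the cost bound.

**Part III:** Since $8J'G\preceq cI$, inequality (11) implies
$$[\Theta K\;\;I]^\top P\,[\Theta K\;\;I]\prec\operatorname{diag}(Y,cI)\qquad\text{on }\mathcal Z .$$
Hence $Y\succ0$, and Schur complements give
$$\Theta KY^{-1}K^\top\Theta^\top+c^{-1}I-P^{-1}\prec0\qquad\text{on }\mathcal Z .$$
The lower right block of $\Pi(\bar\tau)$ is $-\Sigma\prec0$. The strict matrix S-lemma yields (3a) with $\tau=\alpha\bar\tau$. The last two conditions in (3b) hold for small $\gamma>0$, and the first then holds near the origin. ∎

**Remark 3.** Theorem 4 holds for any number of samples and any admissible noise realization. It does not compare regions of attraction or the cost bound at a given initial state. The closed-loop guarantee in [1, Theorem 2] also requires a lower bound on the optimal $\gamma$, which we do not assert.

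## 5 Examples

In this section, we show that the linear dependence on the order cannot be improved.

### 5.1 Discrete-time Systems

The example is an averaging recursion with uncertain weights. Averaging does not increase the maximum norm, and it is known from consensus problems that it need not admit a quadratic Lyapunov function [24].

**Theorem 5.** *Let $n\ge2$, $\nu\ge0$, $N=\max\{n,\nu+2\}\ge3$ and $1\le\kappa<\cot\frac{\pi}{4N-2}$. There are a single-input system of order $n$, a matrix $G\succ0$ and $n+1$ samples satisfying Assumption 1 with the following properties. Define $\mathcal E$ by $\hat\Theta=\Theta_s$, $W=G^{-1}$ and $\Sigma=\Xi\Xi^\top$. Then $\mathcal E(r)\subseteq\mathcal C(r)$ for all $r>0$, and*

*i) a linear controller of order at most $\nu$ robustly stabilizes $\mathcal C(\kappa)$, with a polyhedral norm as common Lyapunov function;*

*ii) no $P\succ0$ and no feedback law $u(x)$, linear or not, satisfy $\|Ax+Bu(x)\|_P<\|x\|_P$ for all $x\ne0$ and all $[A\;\,B]\in\mathcal E(1)$.*

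*In particular, problem (3) is infeasible for all $Q$, $R$, $c$ and $x_t$.*

**Proof.** Parts I–III construct the closed loop, the plant and the data. Part IV proves ii).

**Part I:** Define $S\in\mathbb R^{N\times N}$ and $f\in\mathbb R^N$ by
$$Sx=\bigl(-\tfrac12(x_{N-1}+x_N),\,x_1,\dots,x_{N-1}\bigr),\qquad f=\tfrac12(e_{N-1}-e_N).$$
For $|\delta|\le1$, all absolute row sums of $S+\delta e_1f^\top$ equal one. For $0<\rho<1$, the matrices $\rho(S+\delta e_1f^\top)$ therefore contract the maximum norm. A direct calculation gives
$$g_0(z):=f^\top(zI-S)^{-1}e_1=\frac{z-1}{2z^N+z+1}.$$
Let $\omega=2\pi/(2N-1)$ and $\lambda=e^{i\omega}$. Since $e^{i(N-1/2)\omega}=-1$,
$$g_0(\lambda)=\frac{i\sin(\omega/2)}{\cos(\omega/2)-1}=-i\cot\frac\pi{4N-2}.$$
Fix $\rho<1$ with $|g_0(\lambda/\rho)|>\kappa$. The loop (4) with $(M,b,h)=(\rho S,\rho e_1,f)$ is absolutely stable and has $H_\infty$ norm above $\kappa$. This already shows that Theorem 1 has the correct order.

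**Part II:** Let $p^\top=f^\top(\lambda I-\rho S)^{-1}$. Then $\rho p_1=g_0(\lambda/\rho)\ne0$. Since $f^\top e_1=0$ and $Se_1=e_2$, we also have $\rho p_2=\lambda p_1$. The ratio $p_2/p_1$ is not real, so some real vector $\bar B$ satisfies $p^\top\bar B=-1$. Put $\bar A=\rho S-\bar Bf^\top$ and $\bar b=\rho e_1/\kappa$. Then
$$\bar A+(\bar B+\delta\kappa\bar b)f^\top=\rho(S+\delta e_1f^\top), \tag{13}$$
$$p^\top\bar A=\lambda p^\top,\qquad|p^\top\bar b|>|p^\top\bar B|=1. \tag{14}$$

If $N=n$, take $(A_s,B_s,b)=(\bar A,\bar B,\bar b)$ and the static gain $f^\top$.

Otherwise, $N=\nu+2$. Use the real and imaginary parts of $p^\top x$ as the first two coordinates of $\mathbb R^N$. Since $p^\top\bar b\ne0$, they can be completed by $\nu$ coordinates that vanish on $\bar b$. By (14), the first two coordinates form a subsystem driven only by the input. We take this subsystem as the plant $(A_s,B_s,b)$, padded with $n-2$ states with zero dynamics. The other $\nu$ coordinates evolve by equations that do not involve $\delta$, so they can serve as controller states. Apart from the padding, the closed loop is similar to (13).

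In both cases, (14) holds for $(A_s,B_s,b)$ with some $p\in\mathbb C^n$. Moreover, the closed-loop matrices for the input vectors $B_s+\delta\kappa b$, $|\delta|\le1$, have induced norm at most $\rho$ for one polyhedral norm.

**Part III:** For $\eta>0$, let $G^{-1}=bb^\top+\eta^2I$. Take the samples $(x,u)=(0,1)$ and $(x,u)=(e_j/\eta,0)$, $j=1,\dots,n$, with zero noise realization. Then $\mathcal E(r)\subseteq\mathcal C(r)$, and $\mathcal E(1)$ contains $[A_s\;\;B_s+\delta b]$ for $|\delta|\le1$.

As $\eta\to0$, the elements of $\mathcal C(\kappa)$ are uniformly of the form
$$[A_s\;\;B_s+\delta\kappa b]+O(\eta),\qquad|\delta|\le1 .$$
For small $\eta$, their closed-loop matrices have induced norm at most $(1+\rho)/2$. This proves i).

**Part IV:** Suppose that $P$ and $u(x)$ as in ii) exist. Let $y\in\mathbb R^n$ satisfy $|y^\top B_s|<|y^\top b|$. Then $y^\top(B_s+\delta b)=0$ for some $|\delta|\le1$. For every $x\ne0$,
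$$|y^\top A_sx|=\bigl|y^\top\bigl(A_sx+(B_s+\delta b)u(x)\bigr)\bigr|<\|y\|_{P^{-1}}\|x\|_P .$$
Consequently,
$$\|A_s^\top y\|_{P^{-1}}<\|y\|_{P^{-1}}. \tag{15}$$

Now let $y(\theta)=\operatorname{Re}(e^{i\theta}p)$, so that $A_s^\top y(\theta)=y(\theta+\omega)$. Each of the functions
$$\varphi_1(\theta)=\|y(\theta+\omega)\|_{P^{-1}}^2-\|y(\theta)\|_{P^{-1}}^2,\qquad 
\varphi_2(\theta)=(y(\theta)^\top b)^2-(y(\theta)^\top B_s)^2$$
is a constant plus a sinusoid in $2\theta$. The mean of $\varphi_1$ is zero, so $\varphi_1\ge0$ on at least half of the circle. The mean of $\varphi_2$ is positive by (14), so $\varphi_2>0$ on more than half of it. At a common point, (15) is violated. ∎

**Remark 4.** The bound $\cot x\ge1/x-x/2$ on $(0,\pi/10]$ gives $\cot\frac\pi{4N-2}>N$ for $N\ge3$. For static gains and $n\ge3$, the worst-case loss on ellipsoids thus lies between $n$ and $2400n$. For plants with two states, the worst-case loss relative to dynamic controllers grows linearly with the controller order. With quadratic Lyapunov functions, controller states bring no improvement, as the proof of Theorem 3 shows.

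**Remark 5.** For problem (3), Theorems 4 and 5 leave a gap of $\sqrt{n+m}$. It arises when the intersection $\mathcal C(\kappa)$ is compared with one ellipsoid. We do not know whether it is necessary.

### 5.2 Continuous-time Systems

**Proposition 1.** *For $n\ge3$ and $\kappa<\cot\frac{2\pi}{n+2}$, some loop of order $n$ satisfies the hypothesis of Theorem 2 and has $\|g\|_\infty>\kappa$.*

**Proof.** Let $N=\lfloor(n-1)/2\rfloor$ and $\vartheta=\pi/(N+2)\le2\pi/(n+2)$. Fejér's extremal polynomial [25] is
$$\mathcal K(t)\propto\Bigl|\sum_{j=0}^N\sin((j+1)\vartheta)e^{ijt}\Bigr|^2,$$
normalized to have mean one. It is even and nonnegative, and its first Fourier coefficient is $\cos\vartheta$.

For $\mu>0$, put $k_\pm(t)=\mu e^{-\mu t}\mathcal K(t\mp\vartheta)\ge0$. Both functions have the form $h_\pm^\top e^{\Lambda t}b$ for one real pair $(\Lambda,b)$ of order $2N+1$, with eigenvalues $-\mu+ij$, $|j|\le N$. As $\mu\to0$, their Laplace transforms satisfy
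$$\hat k_\pm(0)\to1,\qquad\hat k_\pm(i)\to e^{\mp i\vartheta}\cos\vartheta .$$
For $0<\rho<1$, consider
$$\dot x=\Lambda x+by,\qquad y=\rho\left(\tfrac{1+\delta(t)}2h_++\tfrac{1-\delta(t)}2h_-\right)^\top x .$$
Choose $\mu$ so small that $\rho':=\rho\max_\pm\hat k_\pm(0)<1$. Then $y(t)$ is an exponentially decaying term plus an integral of its own past against a nonnegative kernel of mass at most $\rho'$. The kernels decay exponentially, uniformly in $t$. Hence $y$ is bounded and $\limsup|y|\le\rho'\limsup|y|$. It follows that $y\to0$ and $x\to0$.

The transfer function of this loop is
$$g=\frac{\rho(\hat k_+-\hat k_-)}{2-\rho(\hat k_++\hat k_-)}.$$
Letting $\mu\to0$ and then $\rho\to1$ gives $|g(i)|\to\cot\vartheta>\kappa$. If $n$ is even, add one decoupled stable state. ∎

## 6 Conclusion

For linear time-invariant controllers and ellipsoidal uncertainty, quadratic certificates lose at most a factor proportional to the closed-loop order in tolerable radius, compared with common Lyapunov functions of any shape. This order is attained, and it is also the worst-case conservatism of the circle criterion in discrete and continuous time. For full-rank data, infeasibility of (3a) for all $c$ therefore has a definite meaning: no static gain admits any common Lyapunov function at $10^4n\sqrt{n+m}$ times the noise bound. The best constant in Theorem 1 and the need for the factor $\sqrt{n+m}$ remain open.
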